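# Full State Merging in Monte-Carlo Graph Search: Sharp Horizon Bias and Consistent Horizon Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search to depth $H$ damps an evaluator error $\varepsilon$ to $\gamma^H\varepsilon$. Full-merge graph search stores one node per state and forgets the depth, and its known bias bound does not decrease with $H$. We determine what a longer horizon achieves for this algorithm. With $S\le H$ nonterminal states, the worst asymptotic error of a stored value is exactly $\gamma S\varepsilon/((1-\gamma)H+\gamma S)$. For finite powers and large enough $H$, the additional error after $n$ simulations is at most $\mathrm{poly}(H)\,n^{-\eta}$ for every $\eta<\min\{1/2,1-\gamma\}$, and this threshold is sharp. A horizon schedule is consistent on all finite MDPs if and only if $H_n\to\infty$ and $H_n=n^{o(1)}$. In particular, GS-Power-UCT-F$^+$ is consistent on every finite MDP with any fixed evaluator. Its worst-case rate is $\Theta(1/\log n)$, and no schedule has a polynomial rate on all finite MDPs. No schedule is consistent on all countable MDPs.

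## 1 Introduction

Monte-Carlo Tree Search estimates a value by simulating trajectories to a horizon $H$ and calling an evaluator where they stop. With polynomial exploration bonuses, the estimate converges to the depth-$H$ truncated value [1, 2]. The influence of the evaluator then decays exponentially in $H$, which motivates horizons logarithmic in the budget.

Graph search pools the statistics of repeated states [3]. Tran, Mai, Ta and Dam [4] analyze two versions. Nodes keyed by state and depth retain the truncated target. Nodes keyed by state alone, called *full merging*, share more samples but lose that target. For full merging they prove an error bound $B_H+C_Hn^{-\eta}$, in which $B_H$ is at least $\gamma$ times the largest evaluator error within reach. Their variant GS-Power-UCT-F$^+$ uses a logarithmic horizon. As they point out, their consistency criterion for it can hold for a fixed evaluator only if that evaluator already has mean $V^\star$.

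This leaves a basic question: **once a planner forgets the depth, what does it gain by searching deeper?**

**Contributions.** All results concern the unmodified full-merge algorithm of [4].

1. We find the **exact worst-case asymptotic bias** of its stored values (Theorem 1). It depends on the horizon through $S/H$. The key step is a Markov chain inequality (Lemma 1), which limits the share of a node's backups made at the last depth.

2. We prove a **finite-time bound with polynomial dependence on the horizon** (Theorem 2). For finite powers, its exponent is sharp and does not depend on the branching factor or the power. The max backup, which [4] leaves uncovered, also gets a polynomial rate.

3. We **characterize the consistent horizon schedules** (Theorem 3). Bounded horizons fail, and so do polynomially large ones.

4. We show that **finiteness of the state space is essential** (Theorem 4).

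## 2 Preliminaries

### 2.1 Markov Decision Process

Fix a discount $\gamma\in(0,1)$. Rewards lie in $[0,1]$, which loses no generality because the exploration constant below is arbitrary. Put $L=1/(1-\gamma)$. Each nonterminal state has between one and $K$ actions, and terminal states have value zero. The optimal values are $V^\star$ and $Q^\star$. The *gap* of an action is $V^\star(s)-Q^\star(s,a)$.

Given the past, a simulator call returns a reward and a successor with the law prescribed by the MDP. An evaluator call at $s$ returns a sample in $[0,L]$ with conditional mean $V_0(s)$, and returns zero at terminal states.

An *instance* consists of an MDP, a nonterminal root $s_0$ and an evaluator. For a finite instance, let $S$ be the number of nonterminal states, let $\Delta$ be the smallest positive gap ($\infty$ if there is none), and put

$$\varepsilon=\max_s|V_0(s)-V^\star(s)|.$$

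### 2.2 Horizon Schedules

Write $\widehat V_n^H(s)$ for the value stored at $s$ after $n$ simulations with horizon $H$, and put

$$\mathcal E(n,H)=\mathbb E\,|\widehat V_n^H(s_0)-V^\star(s_0)|.$$

A *schedule* is a sequence of positive integers $(H_n)$. Budget $n$ starts a new search whose horizon is $H_n$ throughout. The schedule is *consistent* on an instance if $\mathcal E(n,H_n)\to0$. GS-Power-UCT-F$^+$ uses $H_n=\lceil\log n/(2\log(1/\gamma))\rceil$ for $n\ge2$.

## 3 Full-Merge Graph Search

### 3.1 The Four Steps

We recall Algorithm 2 of [4] with its standard bonus. Fix $C>0$ and $p\in[1,\infty]$. A table, initially containing only $s_0$, stores backup counts $T_{s,a}$, their sum $T_s$, and action estimates $\widehat Q(s,a)$.

**Step 1: Selection.** Start from $s_0$ at depth $0$. At state $s$, choose an action with $T_{s,a}=0$ if there is one. Otherwise maximize the index

$$\widehat Q(s,a)+C\,T_s^{1/4}\,T_{s,a}^{-1/2}.$$

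Ties follow an order on the actions chosen, possibly at random, before the simulation. Sample a reward and a successor. Continue until the successor is terminal, is absent from the table, or is at depth $H$.

**Step 2: Expansion.** Insert the last state if it is absent.

**Step 3: Evaluation.** Call the evaluator at the last state, and return the mean of all evaluator samples drawn there. These samples are stored separately from the backup statistics.

**Step 4: Backup.** Traverse the path backwards. If $(s,a)$ received reward $r$ and its successor returned $W$, increment $T_{s,a}$ and add the *target* $r+\gamma W$ to the running mean $\widehat Q(s,a)$. Then store and return

$$\widehat V(s)=\Big(\sum_a\frac{T_{s,a}}{T_s}\widehat Q(s,a)^p\Big)^{1/p}.$$

For $p=\infty$, use the maximum over tried actions. The recommendation $\hat a_n$ maximizes $\widehat Q(s_0,\cdot)$.

### 3.2 Where the Horizon Enters

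Call a backup at depth $H-1$ a *cutoff backup*. Apart from node creation, these are the only backups that read the evaluator at a nonterminal state. They make up at most a fraction $1/H$ of all backups, but they can concentrate on a few nodes.

Two features of the algorithm drive the analysis.

- **(F1)** No statistic changes during a descent. Each simulation therefore follows a stationary deterministic policy that is known before it starts.
- **(F2)** The value returned by a backup is used in at most one later target.

## 4 Theoretical Analysis

Unless stated otherwise, every result, including every lower bound, holds for all $\gamma\in(0,1)$, all $C>0$, all $p\in[1,\infty]$ and all tie-breaking orders. Proofs are in Appendix B.

### 4.1 A Cutoff Lemma for Markov Chains

**Lemma 1 (Share of the last step).** *Let $P$ be a substochastic matrix on at most $S$ states. For all states $x,y$ and all $H\ge1$,*

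$$P^{H-1}(x,y)\le\frac SH\sum_{h=0}^{H-1}P^h(x,y).$$

By (F1), the lemma applies to every simulation. Because the bound is relative, it also controls states that are visited very rarely.

### 4.2 Main Result: Asymptotic Bias

For $0<\theta\le1$, define

$$b(\theta)=\frac{\gamma\theta\varepsilon}{1-\gamma+\gamma\theta},\qquad \theta_H=\min\{1,S/H\},\qquad b_H=b(\theta_H).$$

Thus $b(\theta)\le\gamma\varepsilon$, and $b(\theta)$ solves

$$b=\gamma\big(\theta\varepsilon+(1-\theta)b\big).\tag{1}$$

**Theorem 1 (Sharp horizon bias).**

*(i) On every finite instance and for every $H$, almost surely,*

$$\limsup_{n\to\infty}|\widehat V_n^H(s)-V^\star(s)|\le b_H$$

*at each state that is backed up infinitely often, including the root.*

*(ii) Let $H\ge S\ge1$ and $0<\theta<S/H$. There is an instance with $S$ nonterminal states and $\varepsilon=1$ in which, almost surely, some state $y$ is backed up infinitely often and $\liminf_n|\widehat V_n^H(y)-V^\star(y)|\ge b(\theta)$.*

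*(iii) Let $H\ge S\ge2$ and $0<\theta<(S-1)/(H-1)$. There is an instance with $S$ nonterminal states and $\varepsilon=1$ in which, with positive probability, the root error and the gap of $\hat a_n$ both exceed $\gamma b(\theta)$ for all large $n$.*

Hence $b_H$ is the exact worst case over stored values, and it is sharp at the root within a factor $2/\gamma$. The bound is also attained by the example in [4, Proposition 3]. There $S=1$, $H=2$, $\gamma=1/2$ and $\varepsilon=V^\star=2$, and the limit $4/3$ equals $V^\star-b_H$.

### 4.3 Finite-Time Guarantees

**Theorem 2 (Finite-time bound).**

*(i) Fix a finite instance, $p<\infty$, and $0<\eta<\min\{1/2,1-\gamma\}$. There are constants $A,\kappa$, independent of $n$ and $H$, such that*

$$\mathcal E(n,H)\le b_H+AH^\kappa n^{-\eta}\tag{2}$$

*for all $n\ge1$ and all $H$ with $b_H\le\Delta/4$. For $p=\infty$, the same holds with some $\eta>0$ depending only on $\gamma$ and $K$.*

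*(ii) On a one-state instance with $\varepsilon=0$, this conclusion fails for every $\eta>\min\{1/2,1-\gamma\}$.*

The condition $b_H\le\Delta/4$ holds for all large $H$, and for all $H$ when $\varepsilon=0$. Table 1 compares (2) with the previous bound. The branching factor disappears because we sum errors over the whole graph. By (F2), passing values to parents does not increase their $\ell^q$ norm. By Hardy's inequality, averaging increases it by a factor of at most $q/(q-1)$.

**Table 1.** Guarantees for finite $p$, when $H$ is large enough to reach every state and $b_H\le\Delta/4$. Here $M$ bounds the number of successors.

| | [4, Theorem 3] | Theorem 2 |
|---|---|---|
| Bias term | at least $\gamma\varepsilon$ | at most $\gamma S\varepsilon/((1-\gamma)H)$ |
| Condition on $\eta<1/2$ | $\eta<1/p$ and $\gamma(KM)^\eta<1-\eta$ | $\gamma<1-\eta$ |
| Constant as $H$ grows | not controlled | polynomial in $H$ |

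### 4.4 Adaptive Horizons

A bias of order $1/H$ suggests taking $H$ to be a power of $n$. This fails, because a single long simulation can circle a cycle and outweigh all later visits to it.

**Proposition 1 (Long horizons).** *For each integer $d\ge1$ there are a deterministic instance with $d+3$ nonterminal states and $V^\star(s_0)>0$, and a constant $A$, such that*

$$\widehat V_n^H(s_0)\le\tfrac12V^\star(s_0)\qquad\text{whenever } H\ge An^{2^{-d}}.$$

**Theorem 3 (Consistent schedules).** *A schedule is consistent on every finite instance if and only if*

$$H_n\to\infty\qquad\text{and}\qquad\frac{\log H_n}{\log n}\to0.\tag{3}$$

*Under (3), every finite instance satisfies*

$$\limsup_{n\to\infty}H_n\,\mathcal E(n,H_n)\le\frac{\gamma S\varepsilon}{1-\gamma}.\tag{4}$$

*On a one-state instance with $\varepsilon=1$, the limit exists and equals the right side of (4).*

In particular, GS-Power-UCT-F$^+$ removes the bias of any fixed evaluator on a finite MDP. Its error is $O(1/\log n)$, and this order is attained. Every schedule satisfying (3) has error $n^{-o(1)}$ on the one-state instance. So no schedule achieves a polynomial rate on all finite instances, even if the exponent may depend on the instance.

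### 4.5 Countable State Spaces

The assumptions of [4] allow countable MDPs with finite branching. In such an MDP, the planner can prefer to postpone a visit until the last depth, whatever that depth is.

**Theorem 4 (Persistent bias).** *There are a countable instance, with at most two actions per state and two successors per action, and constants $c,A>0$, such that*

$$\mathcal E(n,H)\ge c-AH/\sqrt n\qquad(n\ge1,\ H\ge4).$$

*Consequently, every schedule is inconsistent on some finite or countable instance.*

## 5 Limitations

- **Constants.** Our constants depend on the instance, and we report no experiments. Proposition 1 forces $\kappa\ge2^{S-3}\eta$ in the worst case, so (2) may need a large budget to be informative.
- **Depth-independent selection.** Feature (F1) requires that selection ignore the depth. This covers F$^+$ and the standard tuning of [4], but not all bonuses allowed in [4, Theorem 3].
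- **Remaining gaps.** We do not determine the exact worst-case bias at the root, the behaviour at $\eta=\min\{1/2,1-\gamma\}$, or the best exponent for $p=\infty$.

## 6 Related Work

**Search with guarantees.** Polynomial bonuses and power means were analyzed on trees in [1, 2]. Leurent and Maillard [3] study an optimistic graph planner with different backups. The closest work is [4]. Our Lemmas 2–4 adapt its forced-exploration bound, noise envelope and accuracy bootstrap, adding the cutoff count and the dependence on $H$. The chain that delays exploration in Proposition 1 follows the lower-bound constructions of [5, 6].

**Time limits and aliasing.** Occupancy-weighted values of aliased states go back to [7]. Pardo et al. [8] show through examples and experiments that ignoring a time limit aliases states in reinforcement learning. Theorem 1 quantifies this effect for full-merge search.

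**Markov chain inequalities.** Norris, Peres and Zhai [9] bound the probability of first hitting a state at time $t$ by $S/t$. Lemma 1 is a relative bound of the same kind, and its proof borrows their summation over an intermediate time. They also use birth chains as extremal examples. The lemma is a discrete-time analogue of the steepest increase property of phase-type distributions [10, 11].

**Running averages.** The obstruction $n^{-(1-\gamma)}$ is familiar from Q-learning with harmonic step sizes [12, 13], and Theorem 2(ii) is an instance of it. The exponent in [12] involves the ratio of the smallest to the largest sampling frequency. Theorem 2(i) has no such loss, although sampling is adaptive.

## 7 Conclusion

Under full merging, the horizon reduces evaluator error by limiting each node's asymptotic share of cutoff backups to $S/H$. This suffices for consistency on all finite MDPs exactly when the horizon diverges subpolynomially. It yields neither a universal polynomial rate nor consistency on all countable MDPs. Either of those would require changing more than the horizon schedule.

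## Appendix A: Notation

Fix a state $s$. After its $t$-th backup, write $N_a(t)$, $Q_a(t)$ and $V(t)$ for its action counts, action estimates and value. Write $Q_{a,m}$ for the estimate after the $m$-th backup of $(s,a)$. Statements about counts refer only to counts that are attained, and sums over actions omit untried actions. All estimates lie in $[0,L]$, and

$$\sum_a\frac{N_a(t)}tQ_a(t)\le V(t)\le\max_aQ_a(t).\tag{5}$$

For a finite instance, the *output excess* of the $t$-th backup at $s$ is

$$u_t^s=\big(|V(t)-V^\star(s)|-b_H\big)_+.$$

Its *input excess* $w_t^s$ is the output excess of the backup that supplied its $W$. If the evaluator supplied $W$, set $w_t^s=0$. We omit the superscript when the state is clear.

We use Hardy's inequality [14, Theorem 326]. For $q>1$ and a nonnegative sequence $(x_t)$, the means $\bar x_t=t^{-1}\sum_{i\le t}x_i$ satisfy

$$\|\bar x\|_q\le\frac q{q-1}\|x\|_q.$$

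## Appendix B: Detailed Proofs

### B.1 Proof of Lemma 1

Put $t=H-1$. Splitting at each time $j=0,\dots,t$ gives

$$H\,P^t(x,y)=\sum_z\sum_{j=0}^tP^j(x,z)P^{t-j}(z,y).$$

Let $X$ be the chain started at $x$ and killed with the missing probability. Fix $z$, and let $f_i$ be the probability that $X$ first visits $z$ at time $i\ge0$. Then $P^j(x,z)\le\sum_{i\le j}f_i$. By the Markov property,

$$\sum_{j=0}^tP^j(x,z)P^{t-j}(z,y)\le\sum_{i+k\le t}f_iP^k(z,y)=\sum_{h=0}^t\mathbb P\big(X_h=y,\ z\in\{X_0,\dots,X_h\}\big).$$

The last sum is at most $\sum_{h\le t}P^h(x,y)$. Summing over $z$ proves the lemma. ∎

### B.2 Proof of Theorem 1(i)

**Lemma 2 (A single node).** *Suppose a state is backed up at most $D\ge1$ times per simulation. Put $c_0=(1+L/C)^{-2}(2K)^{-1/2}$. For each $\delta>0$ there is $A_\delta$, depending only on $\delta,K,C,\gamma$, such that the following hold for every $m_0\ge1$, with $t_0=A_\delta(D+m_0^2)$.*

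*(a) If $t\ge2KD$, then $N_a(t)\ge c_0\sqrt t$ for every action $a$. If $t\ge t_0$, all action counts are at least $m_0$.*

*(b) If some action $a^*$ has $Q_{a^*,m}\ge v$ for all $m\ge m_0$, then $V(t)\ge v-\delta$ for all $t\ge t_0$.*

*(c) If in addition $Q_{a,m}\le v-\delta$ for all $m\ge m_0$, then $N_a(t)\le t_0+A_\delta\sqrt t$ for all $t$.*

*Proof.* (a) Choose $a'$ with $N_{a'}(t)\ge t/K$. Let $\tau$ be the state's count at the start of the last simulation contributing to $N_{a'}(t)$. Then

$$\tau\ge N_{a'}(\tau)\ge t/K-D\ge t/(2K)\ge1.$$

Since $a'$ was selected, every action had been tried and $a'$ had the largest index. Hence, for every $a$,

$$N_a(\tau)^{-1/2}\le\frac L{C\tau^{1/4}}+\Big(\frac{2K}t\Big)^{1/2}\le\Big(1+\frac LC\Big)\Big(\frac{2K}t\Big)^{1/4}.$$

This gives the first claim. All counts are therefore at least $m_0$ from $t_1=2KD+m_0^2/c_0^2$ onwards, and $t_0\ge t_1$ for large $A_\delta$.

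(b) Let $t\ge t_0$. By (a), $v\le L$. Put $\lambda=\delta/(2KL)$. For an action with $N_a(t)\ge\lambda t$, define $\tau$ as above. If $A_\delta$ is large, then $\tau\ge N_a(\tau)\ge\lambda t/2\ge t_1$. Compare the index of $a$ with that of $a^*$ at count $\tau$, and allow for at most $D$ further updates. This gives

$$Q_a(t)\ge v-\frac{Ct^{1/4}}{(\lambda t/2)^{1/2}}-\frac{DL}{\lambda t}\ge v-\frac\delta2$$

for large $A_\delta$. The other actions have total weight at most $K\lambda$ and estimates at least $v-L$. Now apply (5).

(c) If $a$ is selected at a count $\tau\in[t_1,t]$, its bonus is at least $\delta$, so $N_a(\tau)\le(C/\delta)^2\sqrt t$. Considering its last selection gives $N_a(t)\le t_1+D+(C/\delta)^2\sqrt t$. ∎

**Lemma 3 (Action error).** *Fix a finite instance and $\alpha\in(0,1/2)$. There is a random variable $G\ge H$, with $\mathbb EG^k\le A_kH^k$ for every $k\ge1$ and constants $A_k$ independent of $H$, such that almost surely, for all $(s,a)$ and $m$,*

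$$|Q_{a,m}-Q^\star(s,a)|\le b_H+\frac\gamma m\sum_iw_i^s+Gm^{-\alpha}.\tag{6}$$

*The sum runs over the first $m$ backups of $(s,a)$.*

*Proof.* We control three families of random sequences.

1. For each pair $(s,a)$, take $\xi=r+\gamma V^\star(s')-Q^\star(s,a)$, in the order in which $(r,s')$ are drawn.
2. For each nonterminal state $x$, take its evaluator samples minus $V_0(x)$.
3. For each pair $(s,a)$, take $\Lambda_i=\chi_i-\theta_Hn_i$ over the simulations $i$ with $n_i>0$. Here $n_i$ counts the backups of $(s,a)$ in simulation $i$, and $\chi_i\in\{0,1\}$ counts its cutoff backups.

The first two families consist of martingale differences bounded by $L$.

For the third, condition on the history before simulation $i$, including the tie-breaking order. By (F1), the descent is a killed Markov chain on the nonterminal states already in the table. Lemma 1, together with $\chi_i\le n_i$, shows that $\Lambda_i$ has nonpositive conditional mean. Moreover $|\Lambda_i|\le S$, and $\Lambda_i=0$ when $n_i=0$. Applying Hoeffding's lemma conditionally on $n_i>0$ shows that, for $\lambda>0$,

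$$\exp\Big(\lambda\sum_{j\le i}\Lambda_j-\frac{\lambda^2S^2}2\sum_{j\le i}\mathbf 1\{n_j>0\}\Big)$$

is a supermartingale.

Put $B=\max\{L,S\}$. In any of these sequences, optional stopping bounds the probability that the $k$-th term occurs and the $k$-th partial sum exceeds $x$ by $e^{-x^2/(2B^2k)}$. The first two families satisfy the corresponding lower-tail bound as well.

Let $Z\ge1$ be the least number such that all $k$-th partial sums are at most $Zk^{1-\alpha}$, in absolute value for the first two families. For $z\ge1$,

$$\mathbb P(Z>z)\le5SK\sum_{k\ge1}\exp\big(-z^2k^{1-2\alpha}/(2B^2)\big).$$

So each moment of $Z$ is bounded uniformly in $H$.

The first $m$ backups of $(s,a)$ consist of all its backups in earlier simulations and at most $H$ from the current one. This has three consequences.

- Their $\xi$ terms sum to at most $Zm^{1-\alpha}+HL$ in absolute value.
- At most $\theta_Hm+Zm^{1-\alpha}+1+S$ of them read the evaluator at a nonterminal state. The term $S$ covers node creation.
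- At each successor, these readings use distinct evaluator counts. Their total deviation from $V_0$ is thus at most $SZ\sum_{j\le m}j^{-\alpha}\le2SZm^{1-\alpha}$.

A target differs from $Q^\star(s,a)$ by $\xi+\gamma(W-V^\star(s'))$. If $W$ comes from a backup or a terminal state, then $|W-V^\star(s')|\le b_H+w_i^s$. Otherwise,

$$|W-V^\star(s')|\le b_H+(\varepsilon-b_H)+|W-V_0(s')|.$$

Averaging gives (6) with constant term $\gamma(b_H+\theta_H(\varepsilon-b_H))$ and with $G$ a constant multiple of $HZ$. By (1), the constant term equals $b_H$. ∎

From now on, $\Gamma$ denotes a quantity $AG^\kappa$ whose value may change between occurrences. The constants $A,\kappa$ are deterministic. They may depend on the instance and on fixed parameters, but not on $H$, $n$ or any count.

**Lemma 4 (Bootstrap).** *For each $\delta>0$, all estimates $Q_{a,m}$ with $m\ge\Gamma$ and all values $V(t)$ with $t\ge\Gamma$ are within $b_H+\delta$ of the corresponding optimal values.*

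*Proof.* Suppose $u_t^s\le d$ for all $s$ and all $t\ge k$. This holds initially with $d=L$ and $k=1$. By (F2), at most $Sk$ input excesses exceed $d$. Put

$$\delta'=(1-\gamma)d/4,\qquad m_0=\big\lceil2SkL/\delta'+(2G/\delta')^{1/\alpha}\big\rceil.$$

By (6), all action errors at counts $m\ge m_0$ are at most $b_H+\gamma d+\delta'$. Lemma 2(a,b) with $D=H$, together with (5), then gives

$$u_t^s\le\gamma d+2\delta'=\tfrac{1+\gamma}2\,d\qquad\text{for }t\ge A_{\delta'}(H+m_0^2).$$

Repeat until $d\le\delta$. The number of rounds depends only on $\gamma$ and $\delta$, and each new threshold is bounded by a polynomial in $G$ and the previous threshold. ∎

Since $G$ is almost surely finite, letting $\delta\downarrow0$ proves Theorem 1(i). ∎

### B.3 Proof of Theorem 1(ii) and (iii)

Both constructions use the zero evaluator and the following *slow chain*. It has states $1,\dots,k$, one action, and reward $1-\gamma$ at every step. State $i<k$ moves to $i+1$ with probability $\delta$ and otherwise stays. State $y=k$ loops to itself. All its optimal values equal $1$.

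Suppose a descent enters state $1$ with $h\ge k$ steps left and all chain states already in the table. The ratio of expected cutoff backups at $y$ to expected backups at $y$ is

$$\frac{\mathbb P(\mathrm{Bin}(h-1,\delta)\ge k-1)}{\sum_{j<h}\mathbb P(\mathrm{Bin}(j,\delta)\ge k-1)}\ \xrightarrow{\ \delta\to0\ }\ \frac{\binom{h-1}{k-1}}{\binom hk}=\frac kh.\tag{7}$$

At $y$, the deficit $v_t=1-V(t)\in[0,1]$ satisfies

$$v_t=\frac\gamma t\sum_{i\le t}x_i,\qquad x_i=\begin{cases}1&\text{if backup $i$ is a cutoff backup},\\ v_{i-1}&\text{otherwise}.\end{cases}\tag{8}$$

**Claim.** Given $\theta$, $t_0$ and $\zeta>0$, there is $t_1$ with the following property for every $T$. If at least $\theta t$ of the first $t$ backups at $y$ are cutoff backups for each $t\in[t_0,T]$, then $v_t\ge b(\theta)-\zeta$ for each $t\in[t_1,T]$.

Indeed, suppose $v_t\ge b(\theta)-d$ on $[j,T]$. Then (8) and (1) give $v_t\ge b(\theta)-\gamma d-j/t$ on $[t_0,T]$. After increasing $j$, we may thus replace $d$ by $(1+\gamma)d/2$. Starting from $d=j=1$ and iterating proves the Claim.

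**Part (ii).** Use the slow chain with $k=S$ and root $1$. Choose $\delta$ so that the ratio in (7), with $h=H$, exceeds $\theta$. Once all states are in the table, the trajectories are i.i.d. By the strong law, $y$ is backed up infinitely often and its cutoff share eventually exceeds $\theta$. The Claim gives $\liminf_tv_t\ge b(\theta)$.

**Part (iii).** Choose $\theta<\theta'<(S-1)/(H-1)$ and put $b'=b(\theta')$. Use the slow chain with $k=S-1$. Take $\delta$ so small that the ratio in (7), with $h=H-1$, exceeds $\theta'$, and that $b'-4\delta>b(\theta)$. Add a root with two actions.

- *Short* has reward $0$. It moves to $y$ with probability $1-\delta$ and otherwise terminates.
- *Long* has reward $\rho=\gamma(1-b'+2\delta)$. It moves to state $1$ with probability $\delta$ and otherwise terminates.

Their optimal action values are $\gamma(1-\delta)$ and $\rho+\gamma\delta$. So *long* has gap $\gamma(b'-4\delta)>\gamma b(\theta)$.

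Generate in advance two independent i.i.d. sequences: the trajectories for successive uses of *long*, and the outcomes for successive uses of *short*. Node creation shortens at most $S$ trajectories, which affects at most $SH$ backups. By the strong law, there are $\theta''>\theta'$, $c>0$, $j_0$, and an event of positive probability determined by the first sequence, on which the following holds. For all $j\ge j_0$, the first $j$ uses of *long* make at least $cj$ backups at $y$, with cutoff share at least $\theta''$.

Intersect this event with the event that the first $\ell$ uses of *short* terminate. The intersection has positive probability. We show by induction on the simulations that on it, if $\ell$ is large, every target of *short* is at most $\rho-\gamma\delta$.

Suppose this holds before simulation $n$. Every target of *long* is at least $\rho$. The selection rule therefore uses *short* at most $1+(C/(\gamma\delta))^2\sqrt i$ times in the first $i$ simulations, for each $i\le n$. So *short* cannot reach $y$ before a deterministic simulation $n_\ell$, where $n_\ell\to\infty$ as $\ell\to\infty$.

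Consider the $t$-th backup at $y$, made in a simulation $i\le n$.

- If $i<n_\ell$ and $t>(j_0+1)H$, at least $\theta''(t-H)$ of the first $t$ backups are cutoff backups.
- If $i\ge n_\ell$, at least $\theta''(t-O(H\sqrt i))$ are cutoff backups, and $t\ge c(i-O(\sqrt i))$.

The implied constants do not depend on $\ell$ or $n$. For large $\ell$, the hypothesis of the Claim therefore holds through simulation $n$, with share $\theta'$ and with $t_0$ independent of $\ell$ and $n$. Take $\zeta=\delta$, and enlarge $\ell$ so that $y$ has count at least $t_1$ before simulation $n_\ell$. If *short* is used in simulation $n$, its target is either $0$ or at most $\gamma(1-b'+\delta)=\rho-\gamma\delta$. This closes the induction.

On this event, $\hat a_n$ is *long* for all $n\ge2$. All chain values are at most $1$, so (5) and the strong law give $\limsup_n\widehat V_n^H(s_0)\le\rho+\gamma\delta$. This is the optimal action value of *long*, and both assertions follow. ∎

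### B.4 Proof of Theorem 2

Choose $\eta_0\in(0,1/2)$ with $\gamma K^{\eta_0}<1-\eta_0$. Apply Lemma 3 with some $\alpha<1/2$ that exceeds $\eta_0$ and, if $p<\infty$, also exceeds $\eta$. Stop after $n$ simulations, so that all sequences $u^s,w^s$ are finite.

**A lower bound on values.** If $\Delta<\infty$, Lemma 4 makes every action error at most $b_H+\Delta/8\le3\Delta/8$ after $\Gamma$ backups. Apply Lemma 2(c) with $v=V^\star(s)-3\Delta/8$ and $\delta=\Delta/4$. Every suboptimal action then has $N_a(t)\le\Gamma\sqrt t$. If $\Delta=\infty$, there are no such actions. In either case, averaging (6) over actions and using (5) gives

$$V(t)\ge V^\star(s)-b_H-\gamma\bar w_t-\Gamma t^{-\alpha}.\tag{9}$$

**Summing over the graph.** By (F2), $\sum_s\|w^s\|_q^q\le\sum_s\|u^s\|_q^q$. For a constant $g<1$, we deduce the implication

$$\|u^s\|_q\le g\|w^s\|_q+\Gamma\ \text{ for all }s\quad\Longrightarrow\quad\|w^s\|_q\le\Gamma\ \text{ for all }s.\tag{10}$$

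Indeed, the finite number $U=(\sum_s\|u^s\|_q^q)^{1/q}$ satisfies $U\le gU+S\Gamma$ by Minkowski's inequality.

**A preliminary rate for every power.** Fix $s$, and let $w_k^*$ be the mean of the $k$ largest entries of $w^s$. By (6),

$$Q_{a,m}\le V^\star(s)+b_H+\gamma w_k^*+Gk^{-\alpha}\qquad(m\ge k).\tag{11}$$

Let $a$ be the action of the $t$-th backup, and put $k_t=N_a(t)-H$. Suppose $k_t\ge1$. At the start of the current simulation, $a$ had count at least $k_t$ and the largest index. Every action with a smaller count had a larger bonus, and hence a smaller estimate. By (F1), only the estimate of $a$ has changed at $s$ since then.

It follows that every current estimate at $s$ is bounded by an estimate with count at least $k_t$. Combining (5), (9), (11) and $\bar w_t\le w_{k_t}^*$ gives

$$u_t\le\gamma w_{k_t}^*+\Gamma k_t^{-\alpha}.$$

Each positive value of $k_t$ occurs at most $K$ times, and $k_t\le0$ for at most $KH$ indices $t$. Take $q=1/\eta_0$, so that $\alpha q>1$. Hardy's inequality, applied to the decreasing rearrangement of $w^s$, gives

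$$\|u^s\|_q\le\frac{\gamma K^{\eta_0}}{1-\eta_0}\|w^s\|_q+\Gamma.$$

By (10) and Hölder's inequality, $w_k^*\le\Gamma k^{-\eta_0}$. Hence

$$Q_{a,m}\le V^\star(s)+b_H+\Gamma m^{-\eta_0}.\tag{12}$$

Together with (5), (9) and Lemma 2(a), this gives $u_t\le\Gamma t^{-\eta_0/2}$. Counts $t<2KH$ are covered by $u_t\le L$. This is the rate we use for $p=\infty$.

**The sharp rate for finite powers.** Put $\nu=V^\star(s)+b_H$. If $\nu=0$, then $\varepsilon=0$ and $V^\star(s)=0$. All rewards and evaluator samples at states reachable from $s$ then vanish almost surely, so $u^s=0$. Otherwise $1/\nu\le\Gamma$, because either $V^\star(s)$ is a positive constant or $b_H\ge\gamma\varepsilon/H>0$.

Write $\omega_a=N_a(t)/t$ and $y_a=(Q_a(t)-\nu)_+$. Concavity of $x^{1/p}$ and the inequality $(\nu+y)^p-\nu^p\le py(\nu+y)^{p-1}$ give

$$V(t)\le\Big(\sum_a\omega_a(\nu+y_a)^p\Big)^{1/p}\le\nu+\sum_a\omega_ay_a\Big(1+\frac{y_a}\nu\Big)^{p-1}.$$

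Choose $\beta>1$ with $\beta\gamma<1-\eta$. By (12), $(1+y_a/\nu)^{p-1}\le\beta$ whenever $N_a(t)\ge\Gamma$. The remaining actions contribute at most

$$K(\Gamma/t)L(1+L/\nu)^{p-1},$$

which is again bounded by $\Gamma/t$. By (6), $\sum_a\omega_ay_a\le\gamma\bar w_t+KGt^{-\alpha}$. Together with (9), this yields

$$u_t\le\beta\gamma\,\bar w_t+\Gamma t^{-\alpha}.\tag{13}$$

Now take $q=1/\eta$. Hardy's inequality gives the premise of (10) with $g=\beta\gamma/(1-\eta)<1$. Thus $\bar w_t\le t^{-\eta}\|w^s\|_q\le\Gamma t^{-\eta}$, and (13) gives $u_t\le\Gamma t^{-\eta}$.

**The root.** The root has at least $n$ backups, and $\mathbb E\Gamma\le AH^\kappa$ by Lemma 3. This proves part (i).

**Part (ii).** Take one state with one self-looping action, Bernoulli$(1/2)$ rewards, and the deterministic evaluator $V_0=V^\star$. Let $I_t=0$ if $H$ divides $t-1$, and $I_t=1$ otherwise. The error $e_t=V(t)-V^\star$ satisfies

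$$e_t=\Big(1-\frac{1-\gamma I_t}t\Big)e_{t-1}+\frac{\xi_t}t,\qquad e_0=0,$$

where the $\xi_t$ are independent and uniform on $\{\pm1/2\}$. For $T=nH$, we get $e_T=\sum_{t\le T}c_t\xi_t$ with

$$c_t=\frac1t\prod_{j=t+1}^T\Big(1-\frac{1-\gamma I_j}j\Big)\ge\frac1T.$$

For fixed $H$, we have $\sum_{j\le T}(1-\gamma I_j)/j=(1-\gamma+\gamma/H)\log T+O(1)$. So $c_1$ has order $T^{-(1-\gamma+\gamma/H)}$. By Khintchine's inequality, $\mathbb E|e_T|$ is at least a universal constant times $(\sum_tc_t^2)^{1/2}$. Therefore

$$\mathcal E(n,H)=\Omega\big(n^{-\min\{1/2,\ 1-\gamma+\gamma/H\}}\big).$$

Here $b_H=0$. If $\eta>\min\{1/2,1-\gamma\}$, a large fixed $H$ contradicts (2). ∎

### B.5 Proof of Proposition 1

Use the zero evaluator and the states $g_0=s_0,\ g_1,\dots,g_d=y$, $z$ and $x$. Put $\rho=\gamma^{d+2}/2$. Rewards are zero unless specified.

- At $g_i$ with $i<d$, *stop* pays $\rho$ and terminates, while *go* moves to $g_{i+1}$.
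- The only action at $y$ moves to $z$.
- At $z$, *loop* moves to $y$ and *exit* moves to $x$.
- The only action at $x$ pays $1$ and terminates.

Then $V^\star(s_0)=2\rho$. We may assume $H\ge d+3$. Put $h=\lfloor(H-d)/2\rfloor$, and call a simulation that reaches $y$ an *arrival*.

The first two arrivals create $y$ and $z$. The next two try the actions at $z$, in either order. The one using *exit* stops on creating $x$. By (F1), the one using *loop* circles until depth $H$. All targets at $y$ and $z$ in these four arrivals are zero. Afterwards, $y$ and $(z,\textit{loop})$ each have at least $h$ backups.

In arrival $j$, for $5\le j\le h$, *exit* has a smaller count than *loop* and an estimate at least as large. It is therefore selected, and $y$ receives a single target, which is at most $1$. So in every arrival $j\le h$, the state $y$ returns at most $j/h$. In particular, it returns at most $\rho$ when $j\le\rho h$.

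As long as $y$ has returned only values at most $\rho$, the same is true of every $g_i$. The estimate of *go* is then at most $\gamma\rho$, while that of *stop*, once tried, equals $\rho$. Among the first $T\ge1$ selections at $g_i$ made under this condition, *go* is thus chosen at most $A'\sqrt T$ times, where

$$A'=1+\frac{C^2}{(1-\gamma)^2\rho^2}.$$

Iterating over $i$, the first $n$ simulations contain at most $A'^2n^{2^{-d}}$ arrivals, provided the condition held before simulation $n$.

Choose $A$ so that $H\ge An^{2^{-d}}$ implies both $H\ge d+3$ and $A'^2n^{2^{-d}}\le\rho h$. By induction on the simulations, the condition persists through simulation $n$. Hence $\widehat V_n^H(s_0)\le\rho$. ∎

### B.6 Proof of Theorem 3

Assume (3). Then $b_{H_n}\le\gamma S\varepsilon/((1-\gamma)H_n)\to0$, so Theorem 2 applies for all large $n$. Its last term is $o(1/H_n)$, because $H_n=n^{o(1)}$. This proves (4), and with it consistency.

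Next take the slow chain with a single state. Its first $t$ backups include $\lceil t/H\rceil$ cutoff backups. Induction in (8), using (1), gives $v_t\ge b(1/H)$ for all $t\ge1$. Thus

$$\mathcal E(n,H)\ge\frac\gamma{(1-\gamma)H+\gamma}\qquad\text{for all }n,H.$$

So $H_n\to\infty$ is necessary. Under (3), this bound and (4) also give $H_n\mathcal E(n,H_n)\to\gamma/(1-\gamma)$ on this instance.

Finally, if $\log H_n/\log n\not\to0$, then $H_n\ge n^c$ along a subsequence, for some $c>0$. Proposition 1 with $2^{-d}<c$ gives a finite instance on which the schedule is inconsistent. ∎

### B.7 Proof of Theorem 4

Choose $r$ with $\gamma(1-\gamma)<r<\gamma/(1+\gamma)$. Then choose $\beta\in(0,1]$ small enough that

$$r(1+\gamma)<\gamma,\qquad\gamma(1+\gamma\beta)<r+\gamma^2.\tag{14}$$

Use the zero evaluator on the following MDP.

- The only action at $s_0$ pays $0$ and moves to $y$ or $g_1$, each with probability $1/2$.
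- At $g_i$, for $i\ge1$, *go* pays $r$ and moves to $g_{i+1}$, while *exit* pays $0$ and moves to $y$.
- The only action at $y$ pays $1$ and moves to $x$.
- The only action at $x$ pays $\beta$ and terminates.

State $g_i$ occurs only at depth $i$, and no simulation repeats a state. Lemma 2 therefore applies with $D=1$. Below, $A$ denotes constants independent of $i$, $H$ and the number of simulations.

**The planner postpones its exit.** Every value returned by a backup at $y$ lies in $[1,1+\gamma\beta]$. For $i\le H-2$, at most one use of *exit* at $g_i$ reads the evaluator, namely a use that creates $y$. Hence

$$\gamma(1-1/m)\le Q_{\textit{exit},m}\le\gamma(1+\gamma\beta).$$

Fix a small $\delta>0$. By Lemma 2(b), the value of each such $g_i$ is at least $\gamma-\delta$ after a number of backups independent of $i$ and $H$.

For $i\le H-3$ and $m\ge2$, the $m$-th target of *go* at $g_i$ uses the value of $g_{i+1}$ after $m-1$ backups. So $Q_{\textit{go},m}\ge r+\gamma^2-2\delta$ beyond a constant count. By (14) and Lemma 2(c), *exit* is used at $g_i$ at most $A\sqrt k$ times in the first $k$ simulations.

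At $g_{H-1}$, every target is $r$ or $0$. At $g_{H-2}$, every target of *go* is therefore at most $r(1+\gamma)<\gamma$. By Lemma 2(c), *go* is used there at most $A\sqrt k$ times in the first $k$ simulations.

At most $H+2$ simulations end by creating a nonterminal node. Thus, among the first $k$ simulations, all but $AH\sqrt k$ of those moving to $g_1$ exit at $g_{H-2}$ and make a cutoff backup at $y$. Let $J_k$ count the cutoff backups at $y$ before simulation $k$. Then

$$\mathbb EJ_k\ge(k-1)/2-AH\sqrt k.$$

**The error reaches the root.** Away from $s_0$, transitions and rewards are deterministic, and the evaluator is zero. By induction over the backups, no target or returned value there exceeds its optimal counterpart. Each cutoff backup at $y$ has target $1=V^\star(y)-\gamma\beta$.

Let $X_k$ be the successor of the root in simulation $k$, and let $W_k$ be the value it returns. The state $y$ has at most $k$ backups by then, so

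$$V^\star(X_k)-W_k\ge\mathbf 1\{X_k=y\}\,\gamma\beta J_k/k.$$

The variable $X_k$ is independent of $J_k$, and $V^\star(s_0)=\gamma\,\mathbb EV^\star(X_k)$. Therefore

$$\mathcal E(n,H)\ge\frac\gamma n\sum_{k=1}^n\mathbb E\big[V^\star(X_k)-W_k\big]\ge\frac{\gamma^2\beta}{2n}\sum_{k=1}^n\frac{\mathbb EJ_k}k\ge\frac{\gamma^2\beta}4-\frac{AH}{\sqrt n}.$$

A schedule satisfying (3) has $H_n\ge4$ eventually and $H_n/\sqrt n\to0$, so it is inconsistent on this instance. Any other schedule is inconsistent on a finite instance by Theorem 3. ∎
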